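# Sparse-Grid Search Steps and the Worst-Case Complexity of Smoothing Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garmanjani and Vicente proved that smoothing direct search brings both the smoothing parameter and the gradient of the smoothing function below $\epsilon$ in $\mathcal O(|\log\epsilon|\,\epsilon^{-3})$ evaluations. Finite differences remove the logarithm. Above a small dimension, however, the power $3$ cannot be lowered under their hypotheses alone.

We lower it to $13/5$ for the Steklov average of any globally Lipschitz function that is bounded below, although such an average need not be twice differentiable. The same holds for every mollifier that is a product of copies of a density with bounded variation and finite first moment. The method is deterministic and uses $\mathcal O(n^4\epsilon^{-13/5})$ exact values of the smoothing function in dimension $n$. Its search step minimizes a sparse-grid model over a box, at an arithmetic cost that is not counted and can be exponential in $n$.

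For iterated Steklov averages in fixed dimension, the approach also improves on the power given by high-order regularization methods.

**Keywords:** derivative-free optimization, direct search, smoothing function, Steklov average, sparse grids, worst case complexity

## 1 Introduction

We wish to minimize a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, possibly non-smooth and non-convex, without using derivatives. As in Garmanjani and Vicente [10], the algorithm has access to exact values of a smoothing function.

**Definition 1.1** *A smoothing function of $f$ is a family of continuously differentiable functions $\tilde f(\cdot,\mu)$, $\mu>0$, such that $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$. A pair $(x,\mu)$ is a $(\xi,\epsilon)$-solution if $0<\mu\le\xi$ and $\|\nabla\tilde f(x,\mu)\|\le\epsilon$.*

Suppose that $\nabla\tilde f(\cdot,\mu)$ has a Lipschitz constant of order $1/\mu$. The main result of [10] is that, for $\xi$ of order $\epsilon/\sqrt n$, direct search finds such a solution in

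$$\mathcal O\big(n^{5/2}(|\log\epsilon|+\log n)\,\epsilon^{-3}\big)\tag{1}$$

evaluations. The example worked out there for an unstructured Lipschitz function is the Steklov average [8, 13],

$$\tilde f(x,\mu)=\int_{[-1/2,1/2]^n}f(x-\mu z)\,dz.\tag{2}$$

Its Hessian may be discontinuous, so the faster rates of higher-order methods do not apply. To our knowledge, the best bound available for (2) in general dimension has been of order $\xi^{-1}\epsilon^{-2}$.

We show that this order can be beaten. Let $f$ be globally Lipschitz and bounded below, and let $\xi\le n^{-1/2}$ and $\epsilon\le1$. A deterministic method then finds a $(\xi,\epsilon)$-solution for (2) in

$$\mathcal O\Big(\xi^{-1}\min\big\{n^{3/2}\epsilon^{-2},\ n^{13/5}\epsilon^{-8/5}+n^{31/5}\epsilon^{-6/5}\big\}\Big)\tag{3}$$

evaluations of $\tilde f$. For $\xi=\epsilon$ this is at most $\mathcal O(n^4\epsilon^{-13/5})$. The second term of the minimum is the new one, and it is the smaller one when $\epsilon\ll n^{-6}$.

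The gain comes from the fact that (2) averages once in every variable. A Steklov average can be rough along each axis, but its mixed differences are small. For fixed $n$, on a box of radius $r\approx\mu\epsilon^{1/5}$, about $\epsilon^{-2/5}$ values determine it to within a small multiple of $\epsilon r$. Minimizing the resulting model has one of two outcomes. Either it gives a decrease of order $\epsilon r$, or it shows that a descent path of slope $\epsilon/2$ cannot leave the box. In the second case the remaining work is of lower order.

Section 2 reviews earlier work. The models are built in Section 3 and the method is stated in Section 4. Sections 5 and 6 treat global convergence and worst case complexity. Section 7 applies the results to (2) and to other product mollifiers, Section 8 extends them to smoother kernels, and Section 9 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $C,C_0,C_1$ are absolute constants. Except in Section 8, the constant in $\mathcal O(\cdot)$ depends only on the quantities $\Delta,M,\kappa,\sigma$ introduced below.

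## 2 Known complexity bounds for smoothing methods

Fix a starting point $x_0$ and a parameter $\mu_0\in(0,1]$. We use the hypotheses behind (1) in the following uniform form.

**Assumption 2.1** *There are $\Lambda\ge1$ and $\Delta>0$ such that, for all $\mu\in(0,\mu_0]$, the gradient $\nabla\tilde f(\cdot,\mu)$ is Lipschitz on $\mathbb R^n$ with constant $\Lambda/\mu$, and $\tilde f(x_0,\mu)-\inf\tilde f(\cdot,\mu)\le\Delta$.*

The power $3$ in (1) was obtained again for trust-region methods by Garmanjani, Júdice, and Vicente [9]. Under Assumption 2.1, finite-difference gradient methods [11] need $\mathcal O(n\Lambda\xi^{-1}\epsilon^{-2})$ evaluations. Randomized direct search [12] has the same order with high probability.

This assumption alone does not allow a better power. Ou, Paudice, and Wang [18, Theorem 4] consider functions with an $L$-Lipschitz gradient and initial gap at most one, in any fixed dimension $n\ge6$. They prove that every method, even a randomized one with access to gradients, needs order $L\epsilon^{-2}$ queries in the worst case, up to logarithms. For growing dimension see [5, 21]. Taking $L=1/\xi$, $\mu_0=\xi$, and $\tilde f(\cdot,\mu)=f$ gives the order $\xi^{-1}\epsilon^{-2}$. In lower dimensions faster methods exist [14, 18].

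Smaller powers are known under other kinds of structure, namely for convex functions of a smooth map whose components can be evaluated [7, 9], and for smoothing functions with Lipschitz higher derivatives [1]. Neither covers (2) for a general Lipschitz $f$. Results on Goldstein stationarity from values of $f$ itself, such as [15], concern a different oracle and a different criterion.

Several of our tools are classical. Sparse grids are due to Smolyak [19], and the selection of their terms by a benefit-to-cost ratio is described by Bungartz and Griebel [4]. We arrange the terms as in an anchored decomposition [16]. Novak and Ritter [17] used such grids for global optimization, and surrogate search steps go back to Booker et al. [2]. Confining a descent path by sampled values is an idea of Vavasis [20], developed in [3, 14] and combined with polynomial interpolation in [22]. What we add is the use of the mixed regularity of a smoothing function on boxes of a suitable intermediate size, and the complexity bounds that follow.

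## 3 Sparse-grid models

Write $\delta_{i,t}g(x)=g(x+te_i)-g(x)$, where $e_i$ is the $i$-th coordinate vector. In one variable we write $\delta_t$. The following property is verified for (2) in Section 7.

**Assumption 3.1** *There are $M,\kappa\ge1$ with the following property. For all $\mu\in(0,\mu_0]$, all $u\subseteq\{1,\dots,n\}$, and all real $t_i$, the function $\big(\prod_{i\in u}\delta_{i,t_i}\big)\tilde f(\cdot,\mu)$ is Lipschitz with constant $M\prod_{i\in u}(\kappa|t_i|/\mu)$.*

Taking $u=\{i\}$ and moving one coordinate at a time gives

$$\|\nabla\tilde f(x+s,\mu)-\nabla\tilde f(x,\mu)\|\le M\kappa\|s\|_1/\mu.$$

Hence one may take $\Lambda=\sqrt n\,M\kappa$ in Assumption 2.1.

Fix $\mu$, a center $y$, and a parameter $0<\omega\le2^{-11}$. Set

$$r=\frac{\mu\omega}{\kappa n^2},\qquad \rho=\frac{\kappa r}{\mu}=\frac{\omega}{n^2},\qquad \tau=n\omega^7,\qquad B=y+[-r,r]^n.\tag{4}$$

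Let $g=\tilde f(\cdot,\mu)$ and $G(s)=g(y+s)$.

For a function $v$ on $[-r,r]$, let $I_{-1}v$ be the constant $v(0)$. For $a\ge0$, let $I_av$ be the piecewise linear interpolant of $v$ at the multiples of $h_a=2^{-a}r$, and put $D_a=I_a-I_{a-1}$.

An *index* is a pair $\nu=(u,a)$ with $u\subseteq\{1,\dots,n\}$ and $a\in\mathbb N_0^u$. We always write $m=|u|$. The operator $D_\nu$ applies $D_{a_i}$ in each variable $i\in u$ and $I_{-1}$ in all other variables.

The sum of the $D_\nu G$ with $\|a\|_\infty\le A$ is the multilinear interpolant of $G$ on the grid of spacing $h_A$. It therefore converges uniformly to $G$ as $A\to\infty$.

Give each index a cost and a weight,

$$c_\nu=3^m2^{\|a\|_1},\qquad w_\nu=\begin{cases}\rho^{m-1}&\text{if }a=0,\\ \rho^m\,2^{-\|a\|_1-\|a\|_\infty}&\text{if }a\ne0.\end{cases}$$

The nodes are nested, and $I_a$ has $2^{a+1}+1\le3\cdot2^a$ of them. Thus $D_\nu G$ is determined by at most $c_\nu$ values of $g$.

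**Lemma 3.1** *Under Assumption 3.1, $|D_\nu G|\le Mr\,w_\nu$ on $[-r,r]^n$ whenever $u\neq\emptyset$.*

**Proof.** Fix $t\in[-r,r]$. For some $\lambda\in[0,1]$ and some node $z$, both independent of $v$, one has

$$D_0v(t)=\lambda\,\delta_{\pm r}v(0),\qquad D_av(t)=-\tfrac\lambda2\,\delta_{h_a}^2v(z)\quad(a\ge1).$$

Moreover, $\delta_h^2v(z)=\delta_hv(z+h)-\delta_hv(z)$. So for every $a\ge0$, the number $D_av(t)$ is a combination of first differences of step $\pm h_a$, with coefficients whose absolute values sum to at most one.

Choose $j\in u$ with $a_j=\|a\|_\infty$. Use the first-difference representation in the variables of $u\setminus\{j\}$, and the displayed formulas in variable $j$. Then $D_\nu G(s)$ is a combination of values of functions $\delta_{j,\pm h_{a_j}}H$, again with coefficients of absolute sum at most one. There are two cases.

- If $a=0$, then $H=\big(\prod_{i\in u\setminus\{j\}}\delta_{i,\pm r}\big)g$, which is Lipschitz with constant $M\rho^{m-1}$.
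- If $a\ne0$, then $H=\big(\prod_{i\in u}\delta_{i,\pm h_{a_i}}\big)g$, which is Lipschitz with constant $M\rho^m2^{-\|a\|_1}$.

Multiplying these constants by $h_{a_j}=r2^{-\|a\|_\infty}$ gives the claim. ■

Call an index *basic* if $a=0$ and $m\le4$. This includes $u=\emptyset$. The next estimate controls both the cost and the error of the model.

**Lemma 3.2** *There is an absolute constant $C_0$ such that*

$$\sum_{\nu\text{ not basic}}\min\{c_\nu,\ w_\nu/\tau\}\ \le\ C_0\,\omega^{-2}.$$

**Proof.** For positive $X,Y,\gamma,\gamma'$, and with $\vartheta=\gamma/(\gamma+\gamma')$,

$$\sum_{b\ge0}\min\{X2^{\gamma b},\,Y2^{-\gamma'b}\}\le\Big(\frac1{1-2^{-\gamma}}+\frac1{1-2^{-\gamma'}}\Big)X^{1-\vartheta}Y^{\vartheta}.\tag{5}$$

To see this, split the sum at the real $b$ where the two expressions agree, and sum two geometric series. We now divide the non-basic indices into four groups.

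*(a) $m=1$ and $a\ne0$.* Here $c_\nu=3\cdot2^a$ and $w_\nu=\rho4^{-a}$. There are $n$ choices of $u$, and $\rho/\tau=n^{-3}\omega^{-6}$. By (5) the contribution is at most $Cn(\rho/\tau)^{1/3}=C\omega^{-2}$.

*(b) $m=2$ and $a\ne0$.* Up to order, $a=(b+\ell,b)$ with $b,\ell\ge0$. Then

$$c_\nu=9\cdot2^\ell\,2^{2b},\qquad w_\nu=\rho^2\,2^{-2\ell}\,2^{-3b}.$$

By (5), the sum over $b$ is at most $C(\rho^2/\tau)^{2/5}2^{-\ell/5}$, which is summable in $\ell$. There are at most $n^2$ ordered pairs of variables, and $\rho^2/\tau=n^{-5}\omega^{-5}$. The contribution is therefore at most $C\omega^{-2}$.

*(c) $m\ge3$ and $a\ne0$.* Bound the minimum by the geometric mean, which equals $\tau^{-1/2}(3\rho)^{m/2}2^{-\|a\|_\infty/2}$. Since $\|a\|_\infty\ge\|a\|_1/m$, and $1-2^{-t}\ge t/2$ on $[0,1]$,

$$\sum_{a\in\mathbb N_0^m}2^{-\|a\|_\infty/2}\le\big(1-2^{-1/(2m)}\big)^{-m}\le(4m)^m.$$

Using $\binom nm\le(en/m)^m$, the contribution is at most

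$$\tau^{-1/2}\sum_{m\ge3}\big(4e\sqrt{3\omega}\big)^m\le C\omega^{-7/2}\omega^{3/2}=C\omega^{-2},$$

because $4e\sqrt{3\omega}<1/2$ for $\omega\le2^{-11}$.

*(d) $m\ge5$ and $a=0$.* Bound the minimum by $c_\nu^{1/3}(w_\nu/\tau)^{2/3}$ and use $\binom nm\le n^m/m!$. The contribution is at most

$$\sum_{m\ge5}\frac{3^{m/3}}{m!}\,n^{(2-m)/3}\,\omega^{(2m-16)/3}\le C\omega^{-2}.\qquad■$$

Let $\mathcal I$ consist of the basic indices together with all indices satisfying $w_\nu\ge\tau c_\nu$. This set depends only on $n$ and $\omega$. Our model is

$$S(y+s)=\sum_{\nu\in\mathcal I}D_\nu G(s),\qquad s\in[-r,r]^n.\tag{6}$$

**Theorem 3.1** *Building $S$ takes at most $C_1(n^4+\omega^{-2})$ evaluations of $g$. If Assumption 3.1 holds, then*

$$\max_B|g-S|\le C_0Mn\,\omega^5\,r.$$

**Proof.** The basic indices cost at most $\sum_{m\le4}\binom nm3^m\le e^3n^4$ evaluations. For every other index in $\mathcal I$, the minimum in Lemma 3.2 equals $c_\nu$. These indices thus cost at most $C_0\omega^{-2}$ in total.

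For an index outside $\mathcal I$, the minimum equals $w_\nu/\tau$. Lemmas 3.1 and 3.2 then give

$$|g-S|\le Mr\sum_{\nu\notin\mathcal I}w_\nu\le Mr\,\tau\,C_0\omega^{-2}=C_0Mn\omega^5r.\qquad■$$

The model is multilinear on the cells of a finite grid. A minimizer over $B$ can thus be found among the grid points, with no further evaluation of $g$.

## 4 Smoothing direct search with sparse-grid search steps

We first describe the method for fixed $\mu$. Its poll step tests the direction of the negative simplex gradient, as finite-difference methods do [11].

**Algorithm 4.1 (Fixed smoothing parameter)**

**Initialization.** Given $\mu$, a tolerance $\epsilon>0$, a point $y$, and parameters $\Lambda,\kappa\ge1$, set $g=\tilde f(\cdot,\mu)$, $\alpha=\epsilon\mu/(3\Lambda)$, and $\omega=2^{-11}$. Two kinds of step are used.

- **Search step.** Build the model (6) around $y$, and let $z$ minimize it over $B$. If $g(z)\le g(y)-\epsilon r/8$, the step is successful and $z$ replaces $y$.
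- **Poll step.** With $h=\alpha/\sqrt n$, compute $d_i=(g(y+he_i)-g(y))/h$ for $i=1,\dots,n$. If $d\ne0$ and $z=y-\alpha d/\|d\|$ satisfies $g(z)\le g(y)-\epsilon\alpha/2$, the step is successful and $z$ replaces $y$. Otherwise **stop** and return $y$.

**Repeat the following cycle.**

1. Define $r$ by (4) and put $N=n^4+\omega^{-2}$. If $N>nr/\alpha$, take poll steps until the algorithm stops.
2. Take search steps until one is unsuccessful.
3. Take $\lfloor r/\alpha\rfloor$ poll steps, unless the algorithm stops earlier.
4. Halve $\omega$.

The test in Step 1 turns the search off when it would cost more than polling over the same distance. Reaching Step 4 reveals that the model was too coarse.

**Algorithm 4.2 (Smoothing direct search)**

**Initialization.** Choose $x_0$, $\mu_0\in(0,1]$, $\sigma\in(0,1)$, and $\theta>0$.

**For $k=0,1,2,\dots$**

1. Among $x_0$ and $x_k$, let $y$ be a point with the smaller value of $\tilde f(\cdot,\mu_k)$.
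2. Apply Algorithm 4.1 from $y$, with parameter $\mu_k$ and tolerance $\epsilon_k=\theta\mu_k$. Call its output $x_{k+1}$.
3. Set $\mu_{k+1}=\sigma\mu_k$.

## 5 Global convergence

Convergence rests on the poll step alone.

**Lemma 5.1** *Under Assumption 2.1, and for $\mu\le\mu_0$, Algorithm 4.1 stops after finitely many steps, at a point with $\|\nabla g(y)\|\le\epsilon$.*

**Proof.** Within a cycle, successful steps decrease $g$ by at least a fixed amount, and $g$ is bounded below. So each cycle is finite. The test in Step 1 holds once $\omega$ is small enough, so there are finitely many cycles.

Let $L=\Lambda/\mu$. In a poll step, $|d_i-\partial_ig(y)|\le Lh/2$, and hence $\|d-\nabla g(y)\|\le L\alpha/2$. If $d=0$, this already bounds the gradient by $L\alpha/2$. Otherwise $\nabla g(y)^\top d/\|d\|\ge\|\nabla g(y)\|-L\alpha$, and so

$$g(z)\le g(y)-\alpha\big(\|\nabla g(y)\|-\tfrac32L\alpha\big).$$

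In both cases an unsuccessful poll step implies

$$\|\nabla g(y)\|\le\tfrac12\epsilon+\tfrac32L\alpha=\epsilon.\qquad■\tag{7}$$

**Theorem 5.1** *Under Assumption 2.1, Algorithm 4.2 satisfies $\|\nabla\tilde f(x_{k+1},\mu_k)\|\le\theta\mu_k\to0$. Every limit point of $\{x_k\}$ is therefore stationary for the smoothing function in the sense of [10]: zero is a limit of gradients $\nabla\tilde f(x,\mu)$ with $x$ tending to that point and $\mu\downarrow0$.*

**Proof.** Apply Lemma 5.1 at each $k$. ■

## 6 Worst case complexity

The first step is to show that an accurate model traps the poll steps. Define

$$\omega_*=\min\Big\{2^{-11},\ \Big(\frac{\epsilon}{16C_0Mn}\Big)^{1/5}\Big\}.$$

**Lemma 6.1** *Under Assumption 3.1, Algorithm 4.1 never reaches Step 4 with $\omega\le\omega_*$. Consequently $\omega>\omega_*/2$ throughout the run.*

**Proof.** Suppose that Step 2 ends with an unsuccessful search at $y$, with $\omega\le\omega_*$. By Theorem 3.1, $|g-S|\le\epsilon r/16$ on $B$. For every $x\in B$, then,

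$$g(x)\ \ge\ S(z)-\frac{\epsilon r}{16}\ \ge\ g(z)-\frac{\epsilon r}8\ >\ g(y)-\frac{\epsilon r}4.\tag{8}$$

Since Step 2 was reached, $r/\alpha\ge N/n\ge1$. Thus $J=\lfloor r/\alpha\rfloor\ge r/(2\alpha)$.

If all $J$ poll steps of Step 3 were successful, they would end within distance $J\alpha\le r$ of $y$, hence in $B$. The value there would be at most $g(y)-J\epsilon\alpha/2\le g(y)-\epsilon r/4$, contradicting (8). ■

We next count evaluations per unit of decrease. The relevant ratios for poll steps and search steps are

$$P=\frac n{\epsilon\alpha}=\frac{3n\Lambda}{\mu\epsilon^2},\qquad R(\omega)=\frac N{\epsilon r}=\frac{\kappa n^2}{\mu\epsilon}\big(n^4\omega^{-1}+\omega^{-3}\big).$$

The function $R$ is decreasing, and the test in Step 1 reads $R(\omega)>P$.

**Proposition 6.1** *Suppose that Algorithm 4.1 starts from a point with $g(y)-\inf g\le\Delta$. Then it takes at most*

$$C\Big(\Delta P+\frac{\Lambda}{\kappa n\epsilon}+n\Big)$$

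*evaluations. Under Assumption 3.1, $P$ may be replaced by $\min\{P,R(\omega_*/2)\}$.*

**Proof.** The initial value and the final poll step take at most $n+2$ evaluations.

Consider a cycle that reaches Step 2, so that $N\le nr/\alpha$. Its unsuccessful search and its Step 3 together take at most

$$\frac{Cnr}{\alpha}=\frac{3C\Lambda\omega}{\kappa n\epsilon}$$

evaluations. As $\omega$ is halved after each cycle, these amounts sum to at most a constant times $\Lambda/(\kappa n\epsilon)$.

Two kinds of step remain.

- A successful search step costs at most $CR(\omega)$ per unit of decrease, by Theorem 3.1. It occurs only when $R(\omega)\le P$.
- A successful poll step in Step 1 costs at most $4P$ per unit of decrease. It occurs only when $P<R(\omega)$.

Either kind thus costs at most $C\min\{P,R(\omega)\}$ per unit of decrease, and the total decrease is at most $\Delta$. Under Assumption 3.1, Lemma 6.1 gives $R(\omega)\le R(\omega_*/2)$. ■

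We can now state the main result.

**Theorem 6.1** *Let Assumption 2.1 hold, with $0<\xi\le\mu_0$ and $0<\epsilon\le1$. Run Algorithm 4.2 with $\theta=\epsilon/\xi$, and let $k_1$ be the first index with $\mu_{k_1}\le\xi$. Then $(x_{k_1+1},\mu_{k_1})$ is a $(\xi,\epsilon)$-solution, and the following bounds hold.*

*(i) The number of evaluations of $\tilde f$ is $\mathcal O(n\Lambda\,\xi^{-1}\epsilon^{-2})$.*

*(ii) If Assumption 3.1 also holds, and the algorithm uses its $\kappa$ and $\Lambda=\sqrt nM\kappa$, then the number of evaluations is bounded by (3).*

**Proof.** Since $\epsilon_{k_1}=\theta\mu_{k_1}\le\epsilon$, the first claim follows from Lemma 5.1.

By the choice of $k_1$, we have $\mu_{k_1}>\sigma\xi$ and $\epsilon_{k_1}>\sigma\epsilon$. Both sequences are geometric, and $\mu_k\le1$. Hence $\epsilon_k>\sigma\epsilon$ for all $k\le k_1$, and

$$k_1+1\le\sum_{k\le k_1}\mu_k^{-1}=\mathcal O(\xi^{-1}),\qquad \sum_{k\le k_1}\epsilon_k^{-1}=\mathcal O(\epsilon^{-1}).$$

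Step 1 of Algorithm 4.2 takes two evaluations and ensures that each call starts with gap at most $\Delta$. So Proposition 6.1 applies to every call. Its last two terms sum to

$$\mathcal O\big(\Lambda n^{-1}\epsilon^{-1}+n\xi^{-1}\big).\tag{9}$$

In call $k$ one has $P=\mathcal O(n\Lambda\mu_k^{-1}\epsilon^{-2})$. Summing over $k$ and absorbing (9) proves (i).

Under the hypotheses of (ii), every call has $\omega_*^{-1}=\mathcal O((n/\epsilon)^{1/5})$. Therefore, in call $k$,

$$R(\omega_*/2)=\mathcal O\Big(\mu_k^{-1}\big(n^{31/5}\epsilon^{-6/5}+n^{13/5}\epsilon^{-8/5}\big)\Big).$$

Summing over $k$ gives the second term of the minimum in (3), which absorbs (9) because $\Lambda=\mathcal O(\sqrt n)$. The first term is (i). ■

**Corollary 6.1** *Under the hypotheses of Theorem 6.1(ii), the number of evaluations is $\mathcal O(n^4\xi^{-1}\epsilon^{-8/5})$. If $\epsilon\le n^{-9}$, it is $\mathcal O(n^{13/5}\xi^{-1}\epsilon^{-8/5})$.*

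**Proof.** The smaller of $n^{3/2}\epsilon^{-2}$ and $n^{31/5}\epsilon^{-6/5}$ is at most their geometric mean, $n^{77/20}\epsilon^{-8/5}$. If $\epsilon\le n^{-9}$, then $n^{31/5}\epsilon^{-6/5}\le n^{13/5}\epsilon^{-8/5}$. ■

Part (i) is the known finite-difference order. It shows that nothing is lost when Assumption 3.1 fails: in the setting of (1), it gives $\mathcal O(n^{3/2}\epsilon^{-3})$. The new bound is part (ii).

As in [10], the method can be run without knowing a Lipschitz constant. If a guess $\bar\Lambda\ge1$ replaces $\Lambda$, Proposition 6.1 holds with $\bar\Lambda$, since its proof does not use the Lipschitz constant of the gradient. By the argument for (7), the final gradient norm is then at most $\frac12(1+\Lambda/\bar\Lambda)\epsilon$.

## 7 Smoothing functions built from product mollifiers

Let $\varrho$ be a probability density on $\mathbb R$ with finite first moment. Assume that it has bounded variation, that is, for some $\kappa\ge1$,

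$$\|\delta_h\varrho\|_{L^1}\le\kappa|h|\qquad\text{for all }h.$$

Define

$$\psi(z)=\prod_{i=1}^n\varrho(z_i),\qquad \tilde f(x,\mu)=\int_{\mathbb R^n}f(x-\mu z)\psi(z)\,dz.\tag{10}$$

The uniform density on $[-1/2,1/2]$ has $\kappa=2$ and gives (2). Apart from the mixed-difference estimate, which is also elementary, the facts in the next proposition are standard for mollifiers [8, 13].

**Proposition 7.1** *Let $f\ge f_{low}$ be Lipschitz on $\mathbb R^n$ with constant $L_f\ge1$. Then (10) is a smoothing function. It satisfies Assumption 3.1 with $M=L_f$, and Assumption 2.1 with*

$$\Lambda=\sqrt nL_f\kappa,\qquad \Delta=f(x_0)-f_{low}+L_f\mu_0\int\|z\|\psi(z)\,dz.$$

*Moreover, every limit point of the iterates of Algorithm 4.2 is Clarke stationary for $f$.*

**Proof.** We have $\tilde f\ge f_{low}$ and

$$|\tilde f(x',\mu)-f(x)|\le L_f\Big(\|x'-x\|+\mu\int\|z\|\psi(z)\,dz\Big).$$

This gives the limit in Definition 1.1 and the value of $\Delta$. By Rademacher's theorem and dominated convergence,

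$$\nabla\tilde f(x,\mu)=\int\nabla f(x-\mu z)\psi(z)\,dz.$$

This is the convolution of a bounded function with an integrable one, so it is continuous in $x$.

A change of variables moves differences onto the kernel:

$$\Big(\prod_{i\in u}\delta_{i,t_i}\Big)\tilde f(x,\mu)=\int f(x-\mu z)\prod_{i\in u}\delta_{t_i/\mu}\varrho(z_i)\prod_{i\notin u}\varrho(z_i)\,dz.$$

The kernel on the right has $L^1$ norm at most $\prod_{i\in u}(\kappa|t_i|/\mu)$. The integral is therefore Lipschitz in $x$, with $L_f$ times that constant. This is Assumption 3.1, and the value of $\Lambda$ follows as in Section 3.

Finally, the Clarke subdifferential $\partial f$ is upper semicontinuous, has compact convex values, and contains the gradient wherever the latter exists [6]. Along any sequence $(x,\mu)\to(x_*,0)$, Jensen's inequality and dominated convergence give

$$\operatorname{dist}\big(\nabla\tilde f(x,\mu),\partial f(x_*)\big)\le\int\operatorname{dist}\big(\nabla f(x-\mu z),\partial f(x_*)\big)\psi(z)\,dz\to0.$$

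Theorem 5.1 then yields $0\in\partial f(x_*)$ at every limit point $x_*$. ■

Theorem 6.1(ii) thus applies to every smoothing function (10). For the Steklov average, the choice $\mu_0=n^{-1/2}$ gives $\Delta\le f(x_0)-f_{low}+L_f/2$, and we obtain the result announced in the introduction.

**Corollary 7.1** *Let $f$ be globally Lipschitz and bounded below, and let $\tilde f$ be given by (2). For $0<\xi\le n^{-1/2}$ and $0<\epsilon\le1$, Algorithm 4.2, with the parameters above and $\theta=\epsilon/\xi$, finds a $(\xi,\epsilon)$-solution within the bound (3). The constant depends only on $L_f$, $f(x_0)-f_{low}$, and $\sigma$.*

One may ask whether another radius, or a better model, would lower the power $8/5$. The next result shows that, for radii up to $\mu/2$, this is impossible as long as the search step minimizes over the box to accuracy $\epsilon r$. It is a lower bound for that subproblem only.

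**Proposition 7.2** *Let $n\ge2$, $0<\epsilon\le1$, and $0<r\le\mu/2$. Consider a deterministic procedure that evaluates (2) at any points and any smoothing parameters. Suppose that, for every bounded $1$-Lipschitz $f$, it returns a minimizer of $\tilde f(\cdot,\mu)$ over $[-r,r]^n$ to within $\epsilon r$. Then in the worst case it takes at least*

$$c_0\,(\epsilon r)\,\mu^{-1}\epsilon^{-8/5}-1$$

*evaluations, where $c_0>0$ is absolute.*

**Proof.** Rescale so that $\mu=1$. Let $m=1$ if $r\le\epsilon^{1/5}$, and $m=2$ otherwise. Put $h=(K\epsilon r)^{1/(m+1)}$, where $K\ge1$ is fixed below. In both cases,

$$(r/h)^m\ge K^{-1}r\epsilon^{-3/5}.$$

Place $\lfloor2r/h\rfloor^m$ disjoint open cubes of side $h$ in $[-r,r]^m$. Fix a smooth $\beta\ge0$, supported in $(0,1)$, with maximum $1$. To the cube with lower corner $v$ associate

$$\Phi(z)=2\epsilon r\prod_{i\le m}\beta\Big(\frac{z_i-v_i-1/2}{h}\Big),\qquad f=-\partial_1\cdots\partial_m\Phi.$$

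Then $\|\nabla f\|\le C/K$, so $f$ is $1$-Lipschitz for a suitable absolute $K$.

For any $\mu'>0$, the value $\tilde f(x,\mu')$ is a linear combination of the values of $\Phi$ at the $2^m$ points $(x_i\pm\mu'/2)_{i\le m}$. Different cubes give functions $\Phi$ with disjoint supports. Any given evaluation is therefore nonzero for at most four cubes.

Since $2r\le1$, on $[-r,r]^n$ one has

$$\tilde f(x,1)=-2\epsilon r\prod_{i\le m}\beta\big((x_i-v_i)/h\big).$$

A correct answer must then have its first $m$ coordinates in the cube.

Suppose the procedure takes $T$ evaluations on $f=0$. If $4T+1<\lfloor2r/h\rfloor^m$, some cube affects none of these evaluations and is missed by the answer. The procedure fails on the corresponding $f$. Hence

$$4T+1\ge\lfloor2r/h\rfloor^m\ge(r/h)^m-1,$$

which gives the claim with $c_0=1/(4K)$. ■

## 8 Smoother mollifiers

Let $\varrho$ now be the convolution of $p\ge1$ uniform densities on $[-1/2,1/2]$, so that (10) is the Steklov average iterated $p$ times. For a Lipschitz $f$, its $p$-th derivatives are Lipschitz with a constant of order $\mu^{-p}$. Regularization methods of order $p$ [1] then take $\mathcal O(\xi^{-1}\epsilon^{-1-1/p})$ evaluations of the function and its derivatives. Sparse grids improve this power for every $p$, using values only.

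In this section, constants may depend also on $n$ and $p$.

**Theorem 8.1** *Fix $n$ and $p$, and let $f$ be globally Lipschitz and bounded below. Let $\tilde f$ be its $p$-fold Steklov average, with $0<\xi\le\mu_0$ and $0<\epsilon\le1$. Run Algorithm 4.2 with $\theta=\epsilon/\xi$, with the constants of Proposition 7.1, with $N=n^4+\omega^{-2p}$, and with the model defined below. It finds a $(\xi,\epsilon)$-solution in*

$$\mathcal O\Big(\xi^{-1}\,\epsilon^{-1-\frac{2p+1}{p(2p+3)}}\Big)$$

*evaluations.*

**Proof.** For $0\le q\le p$, the function $\delta_h^q\varrho$ is a convolution of $p-q$ densities and $q$ factors of $L^1$ norm at most $2|h|$. Take $M=L_f$ and $\kappa=2$. The argument of Proposition 7.1 shows that, for $0\le q_i\le p$,

$$\Big(\prod_i\delta_{i,t_i}^{q_i}\Big)g\quad\text{is Lipschitz with constant}\quad M\prod_i(\kappa|t_i|/\mu)^{q_i}.\tag{11}$$

*The operators.* Keep $r$ as in (4). For $a\ge0$, divide $[-r,r]$ into $2^a$ equal cells. Let $I_a$ interpolate with degree $p$ on each cell, at $p+1$ equally spaced nodes that include the endpoints. The spacing is $h_a=2^{1-a}r/p$, and the nodes are nested.

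Put $D_0=I_0$ and $D_a=I_a-I_{a-1}$ for $a\ge1$. For $a\in\mathbb N_0^n$, let $D_a$ denote the tensor product of the $D_{a_i}$. Then $D_aG$ requires at most $Cc_a$ values, where $c_a=2^{\|a\|_1}$. The operators $I_a$ are local, uniformly bounded, and exact on constants. So the sum of the $D_aG$ over $\|a\|_\infty\le A$ tends uniformly to $G$.

*The size of the terms.* In one variable and for $a\ge1$, $D_av(t)$ is a linear functional of the values of $v$ at $2p+1$ consecutive nodes, with bounded coefficients. It vanishes on polynomials of degree at most $p$. The functionals with this property form a space of dimension $p$, with a basis given by the $p$ differences $\delta_{h_a}^{p+1}$ supported on those nodes. Hence $D_av(t)$ is a combination of these differences with bounded coefficients.

Let $a\in\mathbb N_0^n$ have $m\ge1$ nonzero entries. Use the full difference of order $p+1$ in a variable of largest level. In the other $m-1$ variables, write it as a difference of two differences of order $p$. As in Lemma 3.1, (11) then gives

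$$|D_aG|\le CMr\,w_a,\qquad w_a=\omega^{pm}\,2^{-p\|a\|_1-\|a\|_\infty}.$$

*The model.* Put $\tau=\omega^{2p^2+5p}$. Let $S$ be the sum of the term $a=0$ and all terms with $w_a\ge\tau c_a$. We claim that

$$\sum_{a\ne0}\min\{c_a,\ w_a/\tau\}\le C\omega^{-2p}.\tag{12}$$

Fix the support of $a$, of size $m$, and write the nonzero entries as $b+\ell_i$ with $\min_i\ell_i=0$. Apply (5) with $\gamma=m$ and $\gamma'=pm+1$, so that $\vartheta=m/((p+1)m+1)$ and $1-(p+1)\vartheta=\vartheta/m$. The sum over $b$ is at most

$$C\,(\omega^{pm}/\tau)^{\vartheta}\ 2^{\vartheta(\|\ell\|_1/m-\|\ell\|_\infty)}.$$

Since $\|\ell\|_1\le(m-1)\|\ell\|_\infty$, the last factor is at most $2^{-\vartheta\|\ell\|_\infty/m}$, which is summable over $\ell$. Also,

$$(2p^2+5p-pm)\,\vartheta\le2p,$$

because this inequality is equivalent to $(m-1)(m-2)\ge0$. Summing over the finitely many supports proves (12).

*The count.* As in Theorem 3.1, (12) shows that the model takes at most $C\omega^{-2p}$ evaluations and has error at most $CMr\,\omega^{p(2p+3)}$. Lemma 6.1 and Proposition 6.1 use no other property of the model. They therefore hold with

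$$\omega_*=\min\Big\{2^{-11},\ \Big(\frac{\epsilon}{16CM}\Big)^{\frac1{p(2p+3)}}\Big\},\qquad R(\omega)=\frac{N}{\epsilon r}=\mathcal O\big(\mu^{-1}\epsilon^{-1}\omega^{-2p-1}\big).$$

Summing over the calls as in Theorem 6.1 completes the proof. ■

For $p=2$ and $\xi=\epsilon$, the total power is $33/14$, compared with $5/2$ for cubic regularization.

## 9 Conclusions

The cost $\epsilon^{-3}$ of smoothing direct search reflects the use of a Lipschitz gradient and nothing else. Product mollifiers, including the Steklov average, give any Lipschitz function additional mixed regularity. A sparse-grid search step turns this regularity into the bound $\epsilon^{-13/5}$, with polynomial dependence on the dimension. The same method retains the finite-difference bound for every smoothing function satisfying Assumption 2.1.

The result has three limitations. It counts exact evaluations of $\tilde f$, as [10] does, and these may themselves be expensive. The global minimization of the model can take time exponential in $n$, and we report no numerical experiments. Finally, Proposition 7.2 shows that the power is sharp for our search subproblem, but we have no matching lower bound for arbitrary algorithms. The optimal power for Steklov averages remains open.

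## References

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 163:359–368, 2017.

[2] A. J. Booker, J. E. Dennis Jr., P. D. Frank, D. B. Serafini, V. Torczon, and M. W. Trosset. A rigorous framework for optimization of expensive functions by surrogates. *Struct. Optim.*, 17:1–13, 1999.

[3] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *SIAM J. Comput.*, 53, 2024.

[4] H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numer.*, 13:147–269, 2004.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[6] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, Philadelphia, 1990.

[7] D. Davar and G. N. Grapiglia. TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165, 2024.

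[8] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets. The minimization of semicontinuous functions: Mollifier subgradients. *SIAM J. Control Optim.*, 33:149–167, 1995.

[9] R. Garmanjani, D. Júdice, and L. N. Vicente. Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. *SIAM J. Optim.*, 26:1987–2011, 2016.

[10] R. Garmanjani and L. N. Vicente. Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization. *IMA J. Numer. Anal.*, 33:1008–1028, 2013.

[11] G. N. Grapiglia. Worst-case evaluation complexity of a derivative-free quadratic regularization method. *Optim. Lett.*, 18:195–213, 2024.

[12] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[13] A. M. Gupal. On a method for the minimization of almost-differentiable functions. *Cybernet. Systems Anal.*, 13:115–117, 1977.

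[14] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

[15] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *J. Mach. Learn. Res.*, 25, 2024.

[16] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski. On decompositions of multivariate functions. *Math. Comp.*, 79:953–966, 2010.

[17] E. Novak and K. Ritter. Global optimization using hyperbolic cross points. In *State of the Art in Global Optimization*, pages 19–33. Kluwer, Dordrecht, 1996.

[18] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[19] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, 4:240–243, 1963.

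[20] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3:60–80, 1993.

[21] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[22] H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
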